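\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Di}{\lozenge}
\newcommand{\Log}{\mathrm{Log}}
\newcommand{\cB}{\overline{B}}
\newcommand{\One}{\mathrm{One}}
\newcommand{\Far}{\mathrm{Far}}
\newcommand{\Fw}{\mathrm{Fw}}
\newcommand{\Bw}{\mathrm{Bw}}
\newcommand{\vf}{\varphi}
\newcommand{\eps}{\varepsilon}

\title{On Modal Logics of Unit Distance and the Continuum Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{constant distance logic} of $\R^n$ consists of the unimodal formulas that are valid when the diamond is read as ``somewhere at distance exactly $1$''. We show that for every $n\geq 2$ this logic is $\Pi^2_1$-complete, so it has no recursive axiomatization. Moreover, there is a modal formula that is satisfiable in the unit distance graph of the plane if and only if the Continuum Hypothesis holds. The corresponding results hold for the modality ``at distance at most $1$'' in dimensions $n\geq 6$. In contrast, the logics of ``less than $1$'' and ``more than $1$'' belong to $\Pi^1_1$ in every finite dimension. We also show that the constant distance logics of different dimensions are incomparable.
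\end{abstract}

\section{Introduction}

The metric of $\R^n$ gives several ways to interpret a single modality. For $*$ among $<$, $\leq$, $=$, $>$, put
\[
x\models\Di\vf \quad\Leftrightarrow\quad y\models\vf \text{ for some $y$ with } |x-y| * 1,
\]
and let $\Log_{*1}(\R^n)$ be the set of formulas that are true at all points under all valuations. The logics $\Log_{<1}(\R^n)$, $\Log_{>1}(\R^n)$, and $\Log_{=1}(\R^n)$ are called the \emph{nearness}, \emph{farness}, and \emph{constant distance} logics. The last one is the modal logic of the unit distance graph.

Modal logics of distance were developed in \cite{Kutz,WZ,KWZ}, mostly for large classes of metric spaces. Wolter and Zakharyaschev \cite{WZ} considered a language with operators for open and closed balls, the topological operators, and the universal modality. They axiomatized its logic over all metric spaces, and showed that it is decidable over this class and undecidable over the plane. Recently, Harding and Shapirovsky \cite{HS} obtained axiomatizations for two classes of connected metric spaces. They close their paper by singling out the unimodal distance logics of Euclidean spaces, for which no complete axiomatization had been found. These logics were studied by Agnew, Gutierrez-Hougardy, Harding, Shapirovsky, and West \cite{Agnew}. They proved that the nearness, farness, and constant distance logics each distinguish all dimensions, and conjectured that the constant distance logics form an antichain.

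In this paper, we solve the axiomatization problem for the constant distance logics. The logic $\Log_{=1}(\R)$ is decidable, since a formula of modal depth $d$ depends on only $2d+1$ points. In all other dimensions the logic is as complex as its definition permits. Our results are the following.
\begin{itemize}
\item The logics $\Log_{=1}(\R^n)$ for $n\geq2$, and $\Log_{\leq1}(\R^n)$ for $n\geq 6$, are $\Pi^2_1$-complete. So they are not recursively axiomatizable, and not even definable in second-order arithmetic. This holds already for formulas of a fixed modal depth.
\item For each of these logics, there is a formula that belongs to it iff the Continuum Hypothesis (CH) fails. Consequently, there is a finite list of local rules for colouring the unit distance graph of the plane that can be met iff CH holds.
\item The nearness and farness logics of $\R^n$ belong to $\Pi^1_1$, as does the logic of $\R^n$ in the language of \cite{HS} with rational parameters. So in dimensions $n\geq6$, passing from open balls to closed balls strictly raises the complexity.
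\item The logics $\Log_{=1}(\R^n)$, $n\geq 1$, are pairwise incomparable.
\end{itemize}

The language has no universal modality, so the whole encoding has to fit in a bounded region. We first show that it can force a variable to denote a single point. Named points give circles, and unit distances between circles multiply a suitable coordinate by constants. This allows us to run counter machines on a circle, and with them to define computable Cantor sets. Finally, one such set codes the graph of a computable map, along which the modality transports \emph{arbitrary} subsets of the Cantor space.

Section \ref{sec:prelim} fixes the conventions. Points are named in Section \ref{sec:names}, and the geometric constructions are given in Section \ref{sec:line}. The main theorem is proved in Section \ref{sec:main}. In Section \ref{sec:compare}, we compare different modalities and dimensions.

\section{Logics and models}\label{sec:prelim}

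\subsection{Semantics}

We work in ZFC. A valuation $v$ assigns an arbitrary subset of $\R^n$ to each variable. We use $\Di$ also for the operation on subsets of $\R^n$ that interprets the modality, and $\Di^k$, $\Box^k$ for $k$-fold iterations. The open and closed balls are $B(x,r)$ and $\cB(x,r)$, the distance from a point to a set is $d(x,X)$, and $e_1,\dots,e_n$ is the standard basis. A point is \emph{algebraic}, if all its coordinates are.

In Sections \ref{sec:names}--\ref{sec:main}, we fix one of the following two settings:
\begin{itemize}
\item[(E)] $n\geq 2$, and $\Di$ is interpreted by the relation $|x-y|=1$;
\item[(C)] $n\geq 6$, and $\Di$ is interpreted by the relation $|x-y|\leq 1$.
\end{itemize}
In both of them we have
\begin{equation}\label{eq:balls}
\Di^kX=\bigcup_{x\in X}\cB(x,k)\qquad\text{for all } k\geq 2 .
\end{equation}
Indeed, in dimension at least $2$, the sums of $k\geq2$ unit vectors are exactly the vectors of length at most $k$.

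\subsection{Third-order sentences}

A \emph{$\Sigma^2_1$ sentence} has the form $\exists\mathcal X\,\Theta$, where $\mathcal X$ ranges over subsets of the Cantor space $2^\omega$, and $\Theta$ is a sentence of second-order arithmetic with an additional predicate for $\mathcal X$. So $\Theta$ may quantify over natural numbers $i,j,k,\dots$ and over elements $\alpha,\beta,\dots$ of $2^\omega$. We may assume that its atomic formulas are
\[
i+j=k,\qquad i\cdot j=k,\qquad \alpha(i)=1,\qquad \alpha\in\mathcal X .
\]
A set of natural numbers is $\Pi^2_1$, if its complement is defined by a formula of this shape with one free number variable. It is \emph{$\Pi^2_1$-complete}, if in addition every $\Pi^2_1$ set is many-one reducible to it.

A valuation of finitely many variables in $\R^n$ is coded by one subset of $2^\omega$. Hence all the logics $\Log_{*1}(\R^n)$ are $\Pi^2_1$, uniformly in $n$.

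\section{Naming points}\label{sec:names}

\subsection{Singletons}

We use the Poincar\'e--Miranda theorem \cite{Kulpa}: if $g_1,\dots,g_n$ are continuous real functions on an $n$-dimensional cube, and each $g_i$ is negative on one face orthogonal to the $i$-th axis and positive on the opposite face, then they have a common zero.

\begin{lemma}\label{lem:one}
For each integer $R\geq 2n$ there is a formula $\One_R(p)$, with auxiliary variables, such that for every point $o$:
\begin{enumerate}[(i)]
\item if $v(p)=\{o\}$, then the auxiliary variables can be evaluated to make $\One_R(p)$ true at $o$;
\item if $\One_R(p)$ is true at $o$, then $p$ is true at no more than one point of $\cB(o,R)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The formula will describe $n$ almost flat hypersurfaces, which must cross at some point $z$. It will then force $n+1$ large balls that avoid $p$ to cover everything near $z$ except $z$ itself.

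Let $u_0,\dots,u_n$ be the vertices of a regular simplex inscribed in the unit sphere. Its edges have length $\ell=\sqrt{2+2/n}$. Rotate it so that no $u_j$ has a zero coordinate, and let $\sigma_j\in\{+,-\}^n$ list the signs of the coordinates of $u_j$. Since $n+1<2^n$, after reflections in coordinate hyperplanes we may assume that no $\sigma_j$ is $(+,\dots,+)$.

Let $k$ be a large integer, depending only on $n$ and $R$. The auxiliary variables are $q_i^+,q_i^-$ for $1\leq i\leq n$, and $s_j$ for $0\leq j\leq n$. Write $\Far_l(q,q')$ for $\Box^{k+R}(q\to\neg\Di^l q')$, and put $k'=\lfloor\sqrt2k\rfloor-3R$ and $k''=\lfloor \ell k\rfloor-3R$. Let $\One_R(p)$ be the conjunction of the following formulas, for all $i\neq i'$, all $j\neq j'$, and all independent choices of signs:
\begin{align}
&\Di^{k+1}q_i^\pm,\qquad \Far_{2k}(q_i^+,q_i^-),\qquad \Far_{k'}(q_i^\pm,q_{i'}^\pm),\label{n1}\\
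&\Box^R(\Di^kq_i^+\vee\Di^kq_i^-),\label{n2}\\
&\Box^R\Big(\bigwedge\nolimits_i\Di^kq_i^{\sigma_j(i)}\to\Di^ks_j\Big),\label{n3}\\
&\Far_{k''}(s_j,s_{j'}),\label{n4}\\
&\Box^R(p\to\neg\Di^ks_j).\label{n5}
\end{align}
We may assume that $o=0$.

(i) With $y$ ranging over $\cB(0,R)$, put
\begin{gather*}
v(q_i^+)=\{y+ke_i\mid y_i\geq0\},\qquad v(q_i^-)=\{y-ke_i\mid y_i<0\},\\
v(s_j)=\{y+ku_j\mid\langle y,u_j\rangle>0\}.
\end{gather*}
Then \eqref{n1} and \eqref{n4} hold. Within $\cB(0,R)$, the formulas $\Di^kq_i^+$, $\Di^kq_i^-$, and $\Di^ks_j$ define the sets $y_i\geq0$, $y_i<0$, and $\langle y,u_j\rangle>0$, respectively. This gives \eqref{n2} and \eqref{n5}. If $y$ satisfies the premise in \eqref{n3}, then all summands of $\langle y,u_j\rangle$ are non-negative. One of them is positive, because $\sigma_j$ contains a minus. So \eqref{n3} holds.

(ii) Below, the implied constants depend only on $n$ and $R$. Let $Q_i^\pm$ be the closure of $v(q_i^\pm)\cap\cB(0,k+R)$. By \eqref{n1}, these sets are non-empty, and $Q_i^+$, $Q_i^-$ are at distance at least $2k$. So for $c^\pm\in Q_i^\pm$ we have $|c^\pm|=k+O(1)$ and
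\[
|c^++c^-|^2=2|c^+|^2+2|c^-|^2-|c^+-c^-|^2=O(k).
\]
For $i\neq i'$, $c\in Q_i^\pm$, and $c'\in Q_{i'}^\pm$, \eqref{n1} gives $\langle c,c'\rangle\leq O(k)$. Since this holds for both signs, $|\langle c,c'\rangle|=O(k^{3/2})$. Hence, after an orthogonal change of coordinates, every point of $Q_i^\pm$ is within $O(\sqrt k)$ of $\pm ke_i$.

Consider the cube $[-2,2]^n\subseteq B(0,R)$. By \eqref{n1}, there is $c\in Q_i^\pm$ with $|c|\leq k+1$. On the face $y_i=\pm2$, for large $k$ we have
\[
|y-c|^2\leq (k+1)^2-4k+O(\sqrt k)<k^2 .
\]
Since $d(y,Q_i^+)+d(y,Q_i^-)\geq2k$, the function $d(y,Q_i^-)-d(y,Q_i^+)$ is positive on the face $y_i=2$ and negative on the face $y_i=-2$. Let $z$ be a common zero of these $n$ functions in the cube.

By \eqref{n2}, $d(z,Q_i^+)=d(z,Q_i^-)=k$. So there are unit vectors $\nu_i$ with $z\pm k\nu_i\in Q_i^\pm$. We have $\nu_i=e_i+O(k^{-1/2})$, so these vectors are linearly independent. The formula $\Di^kq_i^\pm$ is true throughout $B(z\pm k\nu_i,k)$. Given $j$, choose $w$ such that $\langle w,\nu_i\rangle$ is non-zero and has the sign $\sigma_j(i)$ for all $i$. For all small $\eps>0$, the point $z+\eps w$ satisfies the premise in \eqref{n3}, and so it satisfies $\Di^ks_j$. Therefore the closure of $v(s_j)\cap\cB(0,k+R)$ contains a point $z+kw_j$ with $|w_j|\leq1$.

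By \eqref{n4}, $|w_j-w_{j'}|\geq\ell-O(1/k)$ for $j\neq j'$. On the other hand,
\[
\sum_{j<j'}|w_j-w_{j'}|^2=(n+1)\sum_j|w_j|^2-\Big|\sum_jw_j\Big|^2\leq(n+1)^2=\binom{n+1}{2}\ell^2 .
\]
It follows that $|w_j|=1-O(1/k)$ and $|w_j-w_{j'}|=\ell+O(1/k)$. So for large $k$, the $w_j$ are as close as we wish to the vertices of a regular simplex inscribed in the unit sphere. Such a simplex has inradius $1/n$. Hence for each vector $y$ there is $j$ with $\langle y,w_j\rangle\geq|y|/(2n)$. If $0<|y|\leq2R$ and $k>2nR$, then
\[
|y-kw_j|^2\leq|y|^2-k|y|/n+k^2<k^2,
\]
and so $\Di^ks_j$ is true at $z+y$. By \eqref{n5}, $p$ is false on $\cB(0,R)\setminus\{z\}$.
\end{proof}

\subsection{Terms and systems}

\begin{definition}
A \emph{term} is built from set variables and constants $\{a\}$, for algebraic points $a$, by the operations $\cup$, $\cap$, $\setminus$, and $\Di$. A subset of $\R^n$ is \emph{definable}, if it is the value of a term without variables.

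Fix a definable set $H$ and a finite set $\mathcal F$ of terms. A \emph{system} is a finite set of equations $t=t'$, where $t$ and $t'$ are obtained from members of $\mathcal F$ by substituting variables for variables. A \emph{solution} assigns subsets of $H$ to the variables so that all the equations hold.
\end{definition}

To fix the positions of the constants, we use a finite form of the Beckman--Quarles theorem, due to Tyszka.

\begin{theorem}[\cite{Tyszka}]\label{thm:tyszka}
Let $n\geq2$, and let $a,b\in\R^n$ be such that $|a-b|$ is algebraic. There is a finite set $T\subseteq\R^n$ containing $a$ and $b$ such that every map $T\to\R^n$ that preserves distance $1$ also preserves the distance between $a$ and $b$.
\end{theorem}

By scaling, the same is true with distance $4$ in place of distance $1$.

\begin{proposition}\label{prop:systems}
For fixed $H$ and $\mathcal F$, one can compute from a system a modal formula that is satisfiable in $\R^n$ iff the system has a solution. The modal depth of these formulas is bounded.
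\end{proposition}

\begin{proof}
Let $C_0$ be the set of points occurring in $\mathcal F$ and in the term for $H$. By Theorem \ref{thm:tyszka}, there is a finite $C_1\supseteq C_0$ such that every map $C_1\to\R^n$ that preserves distance $4$ is isometric on $C_0$. For each pair $a,b\in C_1$ at distance $4$, with midpoint $c$, add to the system the equation
\begin{equation}\label{eq:rigid}
\Di^2\{a\}\cap\Di^2\{b\}=\{c\}.
\end{equation}
Let $C$ consist of $C_1$ and these midpoints. Replace each variable $X$ by $X\cap H$. Let $m\geq 2$ bound the nesting of $\Di$ in the resulting equations, let $N\geq n$ be an integer with $C\subseteq\cB(0,N)$, and put $R=2N+2m$. These data can be chosen independently of the system.

Translate each term $t$ to a formula $t^*$ in the obvious way, with a new variable $p_a$ for each constant $\{a\}$. The required formula is
\[
\bigwedge_{a\in C}\Di^N\big(p_a\wedge\One_R(p_a)\big)\ \wedge\ \Box^{N+m}\bigwedge_{t=t'}(t^*\leftrightarrow t'^*),
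\]
where the copies of $\One_R$ have disjoint sets of auxiliary variables. By Lemma \ref{lem:one}(i), a solution gives a valuation that makes this formula true at $0$.

Conversely, assume that the formula is true at $o$. By Lemma \ref{lem:one}(ii), each $p_a$ is true at a point $h(a)\in\cB(o,N)$, and at no other point of $\cB(o,N+2m)$. The last conjunct depends only on the latter ball. So it remains true if we put $v(p_a)=\{h(a)\}$. Then both sides of every equation denote subsets of $\cB(o,N+m)$, and hence are equal.

Two closed balls of radius $2$ meet in a single point only if their centres are at distance $4$. So by \eqref{eq:rigid}, $h$ preserves distance $4$ on $C_1$. Thus $h$ agrees on $C_0$ with an isometry of $\R^n$. Pulling the valuation back along this isometry, we obtain a solution.
\end{proof}

\section{A number line in space}\label{sec:line}

\subsection{Definable sets}

\begin{lemma}\label{lem:definable}
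Let $a$ be an algebraic point and $k\geq2$ an integer. The following sets are definable:
\begin{enumerate}[(i)]
\item the open ball $B(a,k)$, and arbitrarily small open neighbourhoods of $a$;
\item the sphere with centre $a$ and radius $k$, and its intersection with any finitely many hyperplanes through $a$ with algebraic normals;
\item every arc with algebraic endpoints of a circle as in (ii).
\end{enumerate}
In setting (E), items (ii) and (iii) also hold for $k=1$.
\end{lemma}

\begin{proof}
(i) For $\sigma\in\{1,-1\}^n$, put $C_\sigma=\bigcap_i\cB(a+2\sigma_ie_i,2)\setminus\{a\}$. This set is definable by \eqref{eq:balls}, and $a$ is in its closure. So $B(a,k)\subseteq\Di^kC_\sigma$. If $|y-a|\geq k$, choose $\sigma$ with $\sigma_i(y_i-a_i)\leq0$ for all $i$. Each $z\in C_\sigma$ satisfies $\sigma_i(z_i-a_i)\geq0$ for all $i$, so $|y-z|^2\geq|y-a|^2+|z-a|^2>k^2$. Thus $B(a,k)=\bigcap_\sigma\Di^kC_\sigma$. Small neighbourhoods are obtained by intersecting two almost tangent open balls.

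(ii) The sphere is $\cB(a,k)\setminus B(a,k)$; for $k=1$ in setting (E), it is $\Di\{a\}$. Its section orthogonal to a unit vector $e$ is its intersection with the sphere of radius $k+1$ centred at $a+\sqrt{2k+1}\,e$.

(iii) Take a ball of radius $k+1$, centred in the plane of the circle, whose boundary passes through the two endpoints. It cuts out one of the two arcs between them. The other arc is obtained by complementation, and the endpoints can be added or removed.
\end{proof}

\subsection{Basic operations}

Put $H=[1,\infty)$, $I=(1,2)$, and $\Lambda=\{2,3,5/3\}$. For $X\subseteq H$, let $\lambda X=\{\lambda x\mid x\in X\}$, and let $X^\sharp$ be the union of all non-degenerate closed intervals contained in $X$.

\begin{proposition}\label{prop:basic}
The ray $H$ can be identified with an arc of a circle $S\subseteq\R^n$ in such a way that the following sets and operations on subsets of $H$ are given by terms:
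\begin{enumerate}[(a)]
\item the sets $H$, $I$, $\{1\}$, and $[\lambda,\infty)$ for $\lambda\in\Lambda$;
\item an operation $\theta(X,D)\subseteq X$ such that $\theta(X,D)=X^\sharp$ whenever $X,D\subseteq I$ and both $D$ and $I\setminus D$ are dense in $I$;
\item the operations $X\mapsto X\cup\lambda X$ for $\lambda\in\Lambda$;
\item the operations
\begin{align*}
\Fw(X,Z)&=\{y\in J\mid g(x,y)\in Z\text{ for some }x\in X\cap J\},\\
\Bw(Y,Z)&=\{x\in J\mid g(x,y)\in Z\text{ for some }y\in Y\cap J\},
\end{align*}
for some interval $J=[\frac32,\frac32+\delta]\subseteq I$ with rational $\delta>0$, and some computable $C^1$ function $g:J^2\to I$ whose partial derivatives vanish nowhere.
\end{enumerate}
\end{proposition}

The rest of this section is the proof. In both settings, $S$ will be a circle of radius at most $2$ as in Lemma \ref{lem:definable}. The identification will be a homeomorphism onto a half-open quarter of $S$ with algebraic endpoints, and it will send rational numbers to algebraic points. So (a) follows from Lemma \ref{lem:definable}. For (b), put
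\[
\theta(X,D)=S\cap\Di^2\Big(\big(\Di^2D\cap\Di^2(I\setminus D)\big)\setminus\Di^2(S\setminus X)\Big).
\]
This is the union of those sets $S\cap\cB(y,2)$ that are contained in $X$ and meet both $D$ and $I\setminus D$. Each set $S\cap\cB(y,2)$ is closed and connected, and each closed subinterval of $I$ has this form. Under the assumption on $D$, a subinterval of $I$ meets both $D$ and $I\setminus D$ iff it is non-degenerate. This proves (b).

It remains to choose the identification and to prove (c) and (d).

\subsection{Exact distance}

Assume (E). Let $P$ be the plane spanned by $e_1,e_2$, and $S$ its unit circle. We identify $x\in H$ with
\[
\gamma(x)=\Big(\frac{1-x^2}{1+x^2},\frac{2x}{1+x^2}\Big)\in S .
\]
A direct computation gives
\begin{equation}\label{eq:anti}
\big|r\gamma(x)-(e_1+r\gamma(x'))\big|^2-1=\frac{4r\,(x-x')\,\big((r+1)x-(r-1)x'\big)}{(1+x^2)(1+x'^2)} .
\end{equation}
The two factors correspond to the parallelogram and antiparallelogram positions of a four-bar linkage. That the latter position gives a M\"obius map is classical; see, e.g., \cite{TT}.

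\begin{proof}[Proof of (c)]
For integers $r\geq 1$, the arcs $H_r=r\gamma[H]$ and $e_1+H_r$ are definable copies of $H$. To \emph{move} a set to an arc means to apply $\Di$ and intersect with this arc. Points on concentric circles of radii $r$ and $r+1$ in $P$ are at distance $1$ iff they lie on the same ray from the centre. So moves between $H_r$ and $H_{r+1}$ preserve the parameter $x$, and likewise for the translated arcs. By \eqref{eq:anti} with $r=1$, so does the move from $e_1+H_1$ to $H_1$. For $r\geq2$, \eqref{eq:anti} shows that the move from $H_r$ to $e_1+H_r$ sends $X$ to $X\cup\frac{r+1}{r-1}X$. Now move $X$ along
\[
H_1,\ \dots,\ H_r,\ e_1+H_r,\ \dots,\ e_1+H_1,\ H_1 .
\]
The values $r=2,3,4$ give $\lambda=3,2,5/3$.
\end{proof}

\begin{proof}[Proof of (d)]
In this proof, $X+t$ denotes the translate of a subset of $P$ by a vector $t$. We first show that for each algebraic $t\in P$, translation of subsets between the arcs $I$ and $I+t$ is given by terms, in both directions.

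Let $e\in S$ be close to $e_1$ or to $-e_1$, so that $\pm e\notin I$. For $u\in I$, the only points of $S+e$ at distance $1$ from $u$ are $u+e$ and $0$, and $0\notin I+e$. So the unit distance relation between $I$ and $I+e$ is the translation by $e$. The same is true for $I+t$ and $I+t+e$. Hence it suffices to write each algebraic $t$ as a sum of algebraic unit vectors close to $\pm e_1$. For $c^2+s^2=1$ with $c$ close to $1$, we have
\[
(c,s)+(-c,s)=(0,2s),\qquad (c,s)+(c,-s)-e_1-e_1=(2c-2,0).
\]
These vectors and their negatives include all sufficiently short algebraic vectors along the two axes, and every algebraic $t\in P$ is a sum of such vectors.

Choose algebraic unit vectors $w_1,w_2,w_3\in P$ such that no two of $w_1,w_2,w_3,\gamma(\frac32)$ are parallel, and put $t_i=w_i-\gamma(\frac32)$. The equation
\[
|\gamma(x)+t_i-y|^2=1
\]
holds at $x=\frac32$, $y=0$. There, the derivative of its left side in $x$ is $2\langle w_i,\gamma'(\frac32)\rangle\neq0$, and the gradient in $y$ is $-2w_i$. By the implicit function theorem, there are a rational open interval $J_0\subseteq I$ containing $\frac32$ and an open neighbourhood $O$ of $0$ in $\R^n$ such that for $y\in O$ and $i=1,2,3$, the equation has exactly one solution $x=f_i(y)$ in $J_0$. The function $f_i$ is smooth, and its gradient at $0$ is a non-zero multiple of $w_i$.

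Put $\Sigma=O\cap\bigcap_{j\geq3}\Di\{e_j\}$; for $n=2$ this is just $O$. Near $0$, the set $\Sigma$ is a smooth surface, and its tangent plane at $0$ is $P$. The differentials of $f_1,f_2,f_3$ at $0$ are pairwise independent on $P$. So we can take $O$ definable and so small that $(f_1,f_2)$ is a diffeomorphism of $\Sigma$ onto a neighbourhood of $(\frac32,\frac32)$. Write $f_3=g(f_1,f_2)$ on $\Sigma$. By pairwise independence, both partial derivatives of $g$ are non-zero at $(\frac32,\frac32)$, and hence on $J^2$ for a small rational $\delta$. The function $g$ is continuous and first-order definable in the real field without parameters, so it is computable.

Regard the $f_i$ as maps on $\Sigma$. For $X\subseteq H$ and $W\subseteq\Sigma$, we have
\[
f_i^{-1}[X]=\Sigma\cap\Di\big((X\cap J_0)+t_i\big),\qquad f_i[W]=\big((J_0+t_i)\cap\Di W\big)-t_i .
\]
So these operations are given by terms. Finally, $\Fw(X,Z)=J\cap f_2\big[f_1^{-1}[X\cap J]\cap f_3^{-1}[Z]\big]$, and $\Bw$ is obtained by interchanging $f_1$ and $f_2$.
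\end{proof}

\subsection{Closed balls}

Assume (C). Write $\R^6\subseteq\R^n$ as the sum of three coordinate planes $P_1,P_2,P_3$, and let $y^i$ be the component of $y\in\R^6$ in $P_i$. Put $(r_1,r_2,r_3)=(1,2,2)$, and let $S_i$ be the circle of radius $2r_i$ about $0$ in $P_i$. The set
\[
T=\{y\in\R^6\mid |y|=3\}\cap\Di^3S_1\cap\Di^3S_2\cap\Di^3S_3
\]
is definable. For $y\in\R^6$ with $|y|=3$ and $s\in S_i$, we have $|y-s|\leq3$ iff $\langle y^i,s\rangle\geq2r_i^2$. Such an $s$ exists iff $|y^i|\geq r_i$. Since $r_1^2+r_2^2+r_3^2=9$, the set $T$ is the torus given by $|y^i|=r_i$, $i=1,2,3$. Moreover, for $y\in T$, the only point of $S_i$ within distance $3$ of $y$ is $\pi_i(y)=2y^i$. So images and preimages under $\pi_i:T\to S_i$ are given by the terms $S_i\cap\Di^3W$ and $T\cap\Di^3X$.

Represent $x\in H$ on $S_i$ by the point $\gamma_i(x)=2r_i\big(1/x,\sqrt{1-1/x^2}\big)$. Put $S=S_1$, and identify $x$ with $\gamma_1(x)$. Let $\xi_i(y)$ be the first coordinate of $y^i$ divided by $r_i$. So $\xi_i(y)=1/x$ whenever $\pi_i(y)=\gamma_i(x)$. By Lemma \ref{lem:definable}(ii), each homogeneous linear equation in $\xi_1,\xi_2,\xi_3$ with rational coefficients determines a definable subset of $T$.

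\begin{proof}[Proof of (c) and (d)]
For $i\neq j$ and rational $\lambda\geq1$, we have
\[
\gamma_j[\lambda X]=\gamma_j[H]\cap\pi_j\big[\pi_i^{-1}[\gamma_i[X]]\cap\{\xi_i=\lambda\xi_j\}\big].
\]
With $\lambda=1$, this transfers sets between the three copies of $H$. With $\lambda\in\Lambda$, it then gives (c). For (d), take $J=[\frac32,\frac74]$ and $g(x,y)=2xy/(x+y)$. Then
\[
\gamma_2[\Fw(X,Z)]=\gamma_2[J]\cap\pi_2\big[\pi_1^{-1}[\gamma_1[X\cap J]]\cap\pi_3^{-1}[\gamma_3[Z]]\cap\{\xi_1+\xi_2=2\xi_3\}\big],
\]
and $\Bw=\Fw$, since $g$ is symmetric.
\end{proof}

This completes the proof of Proposition \ref{prop:basic}.

\section{The complexity of the logics}\label{sec:main}

From now on, $\mathcal F$ consists of the terms of Proposition \ref{prop:basic} together with $X$, $X\cup Y$, $X\cap Y$, and $X\setminus Y$. Compositions of these terms, and inclusions between them, can be written in a system with the help of new variables.

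A condition on subsets $X_1,\dots,X_m$ of $H$ is \emph{expressible}, if there is a system such that the condition holds iff $X_1,\dots,X_m$ extend to a solution. Expressible conditions are closed under conjunction and existential quantification. We say that a family of conditions is \emph{uniformly} expressible, if the system can be computed from the programs that specify the condition.

\subsection{Enumerable sets}

The use of equations over sets of numbers to simulate computations is familiar from the work of Je\.z and Okhotin \cite{JO}. Here we combine it with Minsky's coding of counters by prime powers \cite{Minsky}.

\begin{lemma}\label{lem:dilate}
For $p\in\{2,3,5\}$, the condition $Y=pX$ is expressible.
\end{lemma}

\begin{proof}
It suffices to express $Y=\lambda X$ for $\lambda\in\Lambda$. Write $X^\lambda$ for $X\cup\lambda X$. The inclusion
\[
[\lambda,\infty)\subseteq E^\lambda\cap(H\setminus E)^\lambda
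\]
says that for every $x\in H$, exactly one of $x$ and $\lambda x$ is in $E$. It is satisfied by the set of $x$ with $\lfloor\log_\lambda x\rfloor$ even. For any such $E$, we have $\lambda X=\big((X\cap E)^\lambda\setminus E\big)\cup\big((X\setminus E)^\lambda\cap E\big)$.
\end{proof}

For an integer $b\geq1$, let $m_b$ be the unique number in $I$ of the form $3^b/2^j$. Since $\log_23$ is irrational, the numbers $m_b$ with $b$ even are dense in $I$, and so are those with $b$ odd.

\begin{lemma}\label{lem:re}
For recursively enumerable sets $W$ of positive integers, the condition $\{m_b\mid b\in W\}\subseteq X\subseteq I$ is uniformly expressible.
\end{lemma}

\begin{proof}
From a program for $W$ one can compute a machine with three counters that halts on input $(b,0,0)$ iff $b\in W$ \cite{Minsky}. Code the contents $(b,c,d)$ of the counters by $3^b2^c5^d$. The set $G$ of all codes is the only subset of $H$ such that
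\[
G=\{1\}\cup2G\cup3G\cup5G,
\]
because a number cannot be divided by $2$, $3$, and $5$ indefinitely within $H$. For each state $s$ take a variable $Y_s\subseteq G$, and impose the following:
\begin{itemize}
\item $Y_s=G$, if $s$ is a halting state;
\item $pG\cap Y_{s'}\subseteq pY_s$, if $s$ increments the counter coded by $p$ and passes to $s'$;
\item $pY_{s'}\cup(Y_{s''}\setminus pG)\subseteq Y_s$, if $s$ decrements this counter and passes to $s'$ when it is positive, and passes to $s''$ when it is zero.
\end{itemize}
The sets of codes from which the machine halts when started in $s$ satisfy these inclusions. By induction on the length of the computation, they form the least solution. Let $s_0$ be the initial state, and add
\[
X\subseteq I,\qquad Z=X\cup2Z,\qquad Y_{s_0}\setminus(2G\cup5G)\subseteq Z .
\]
The equation forces $Z=\bigcup_{j\geq0}2^jX$. So the sets $Y_s$ can be found iff $3^b\in Z$ for all $b\in W$, that is, iff $m_b\in X$ for all $b\in W$.
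\end{proof}

\begin{corollary}\label{cor:sharp}
The condition ``$X\subseteq I$ and $Y=X^\sharp$'' is expressible.
\end{corollary}

\begin{proof}
By Lemma \ref{lem:re}, we can require that $D\subseteq I$ contain the $m_b$ with $b$ even, and that $I\setminus D$ contain those with $b$ odd. Such a $D$ exists, since the $m_b$ are distinct. Now use Proposition \ref{prop:basic}(b).
\end{proof}

\subsection{Cantor sets}

Lemma \ref{lem:re} controls a set at countably many points only. The operation $\sharp$ allows us to determine an uncountable set exactly.

\begin{lemma}\label{lem:cantor}
For computable injections $\kappa:2^\omega\to I$, the condition $X=\kappa[2^\omega]$ is uniformly expressible.
\end{lemma}

\begin{proof}
The set $K=\kappa[2^\omega]$ is homeomorphic to $2^\omega$, so it is compact and contains no non-degenerate interval. The function $\rho(x)=\min_\alpha|x-\kappa(\alpha)|$ of a real variable is computable, uniformly in $\kappa$. On $I\setminus K$, put $\psi(x)=\sin(1/\rho(x))$, and consider the open sets
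\[
U_1=\{\psi>\tfrac12\},\quad V_1=\{\psi<\tfrac12\},\qquad U_2=\{\psi<-\tfrac12\},\quad V_2=\{\psi>-\tfrac12\}.
\]
For each of them, the set of $b$ such that $m_b$ belongs to it is recursively enumerable. So we can express the following conditions on $X_i\subseteq I$, $i=1,2$:
\[
X_i=X_i^\sharp,\qquad m_b\in X_i\text{ whenever }m_b\in U_i,\qquad m_b\in I\setminus X_i\text{ whenever }m_b\in V_i .
\]
They are satisfied by $X_i=U_i$. It is enough to show that they imply
\begin{equation}\label{eq:K}
I\setminus K=(I\setminus X_1)^\sharp\cup(I\setminus X_2)^\sharp .
\end{equation}

A non-degenerate interval that meets $V_i$ contains some $m_b\in V_i$, so it is not contained in $X_i$. Since $X_i=X_i^\sharp$, the sets $X_i$ and $V_i$ are disjoint. As $V_i$ is open, $V_i\subseteq(I\setminus X_i)^\sharp$. We have $V_1\cup V_2=I\setminus K$, which gives one inclusion in \eqref{eq:K}.

Now consider a non-degenerate subinterval of $I$ that meets $K$. On it, $\rho$ takes the value $0$ and a positive value, hence all sufficiently small positive values. So the interval meets $U_i$, contains some $m_b\in U_i$, and is not contained in $I\setminus X_i$. This gives the other inclusion.
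\end{proof}

\subsection{Images and preimages}

Choose $M$ so that the partial derivatives of $g$ have absolute values in $[1/M,M]$ on $J^2$. Put
\[
\kappa_1(\alpha)=\tfrac32+\sum_{j\geq0}\alpha(j)\,\eps^{2j+1},\qquad \kappa_2(\alpha)=\tfrac32+\sum_{j\geq0}\alpha(j)\,\eps^{2j+2},
\]
where $\eps>0$ is a rational number so small that $4\eps M^2<1$ and both maps take values in $J$. These maps are computable injections. We call $\kappa_1[A]$ the \emph{code} of a set $A\subseteq2^\omega$.

\begin{lemma}\label{lem:inj}
The map $(\alpha,\beta)\mapsto g(\kappa_1(\alpha),\kappa_2(\beta))$ is injective.
\end{lemma}

\begin{proof}
Take two distinct pairs, and let $\Delta_1$ and $\Delta_2$ be the differences of the corresponding values of $\kappa_1$ and $\kappa_2$. If $\Delta_i\neq0$, then $\frac12\eps^l\leq|\Delta_i|\leq2\eps^l$ for some $l$ of the same parity as $i$. Hence the larger of $|\Delta_1|$, $|\Delta_2|$ is non-zero, and the smaller is at most $4\eps$ times the larger. By the mean value theorem, the values of $g$ differ by $c_1\Delta_1+c_2\Delta_2$ with $1/M\leq|c_i|\leq M$. This is non-zero, since $4\eps M<1/M$.
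\end{proof}

\begin{proposition}\label{prop:maps}
For total computable maps $h:2^\omega\to2^\omega$, the following conditions are uniformly expressible:
\begin{enumerate}[(i)]
\item $X$ is the code of a set $A$, and $Y$ is the code of $h[A]$;
\item $X$ is the code of a set $A$, and $Y$ is the code of $h^{-1}[A]$.
\end{enumerate}
\end{proposition}

\begin{proof}
By Lemmas \ref{lem:cantor} and \ref{lem:inj}, we can force variables to take the values $\kappa_1[2^\omega]$ and
\[
K_h=\{g(\kappa_1(\alpha),\kappa_2(h(\alpha)))\mid\alpha\in2^\omega\}.
\]
In particular, being a code is expressible. By Lemma \ref{lem:inj}, $g(\kappa_1(\alpha),\kappa_2(\beta))\in K_h$ iff $\beta=h(\alpha)$. So for every $A\subseteq2^\omega$,
\[
\Fw(\kappa_1[A],K_h)=\kappa_2[h[A]],\qquad \Bw(\kappa_2[A],K_h)=\kappa_1[h^{-1}[A]].
\]
Hence for a code $X$, (i) is expressed by $Y=\Bw(\Fw(X,K_h),K_{\mathrm{id}})$, and (ii) is expressed by $Y=\Bw(\Fw(X,K_{\mathrm{id}}),K_h)$.
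\end{proof}

\subsection{The main theorem}

\begin{theorem}\label{thm:main}
Let $L$ be $\Log_{=1}(\R^n)$ with $n\geq2$, or $\Log_{\leq1}(\R^n)$ with $n\geq6$. From a $\Sigma^2_1$ sentence $\Phi$ one can compute a modal formula $\vf_\Phi$, of modal depth bounded independently of $\Phi$, such that
\[
\Phi\text{ is true}\quad\text{iff}\quad\neg\vf_\Phi\notin L .
\]
Consequently, $L$ is $\Pi^2_1$-complete.
\end{theorem}

\begin{proof}
Let $\Phi=\exists\mathcal X\,\Theta$. Represent a number $i$ by the sequence whose only $1$ is at position $i$. A sequence represents a number iff it has at most one $1$ and is not the zero sequence $\mathbf 0$. This is a Boolean combination of $\Pi^0_1$ conditions. On such representatives, the relations $i+j=k$, $i\cdot j=k$, and $\alpha(i)=1$ are also given by $\Pi^0_1$ conditions. So we can rewrite $\Theta$ to have variables $\alpha_1,\dots,\alpha_m$ over $2^\omega$ only, and to be built by $\neg$, $\wedge$, $\exists$ from $\Pi^0_1$ conditions and formulas $\alpha_i\in\mathcal X$.

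Identify $(2^\omega)^m$ with $2^\omega$ by interleaving. For a subformula $\chi$ of $\Theta$, let $A_\chi\subseteq2^\omega$ be the set of tuples that satisfy it. These sets are determined by $\mathcal X$ as follows.
\begin{itemize}
\item If $\chi$ is a $\Pi^0_1$ condition, then $A_\chi=h^{-1}[\{\mathbf 0\}]$, where $h$ is the computable map whose $t$-th output bit is $0$ iff the $t$-th instance of the condition holds. The set $\{\mathbf 0\}$ is the image of $2^\omega$ under a constant map.
\item If $\chi$ is $\alpha_i\in\mathcal X$, then $A_\chi$ is the preimage of $\mathcal X$ under the $i$-th projection.
\item $A_{\neg\chi}=2^\omega\setminus A_\chi$ and $A_{\chi\wedge\chi'}=A_\chi\cap A_{\chi'}$.
\item $A_{\exists\alpha_i\chi}=z_i^{-1}[z_i[A_\chi]]$, where $z_i$ replaces the $i$-th component by $\mathbf 0$.
\end{itemize}
Take variables for the codes of $\mathcal X$ and of the sets $A_\chi$. By Proposition \ref{prop:maps}, we can compute a system that expresses these equalities together with $A_\Theta=2^\omega$. It has a solution iff $\Phi$ is true. Let $\vf_\Phi$ be the formula given for this system by Proposition \ref{prop:systems}.

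It follows that every $\Pi^2_1$ set reduces to $L$. That $L$ is $\Pi^2_1$ was noted in Section \ref{sec:prelim}.
\end{proof}

\begin{corollary}
The logics in Theorem \ref{thm:main} are not definable in second-order arithmetic. In particular, $\Log_{=1}(\R^n)$, $n\geq 1$, is recursively axiomatizable iff $n=1$.
\end{corollary}

\begin{proof}
The set of true sentences of second-order arithmetic reduces to each of these logics. By Tarski's undefinability theorem, this set is not definable in second-order arithmetic. For $n=1$, the logic is decidable.
\end{proof}

The language of \cite{WZ} contains the modality ``at distance at most $1$''. So for rational parameters, its logic over $\R^n$ is also $\Pi^2_1$-complete when $n\geq6$.

\subsection{The Continuum Hypothesis}

\begin{corollary}\label{cor:CH}
For each logic $L$ in Theorem \ref{thm:main}, there is a formula that belongs to $L$ iff CH fails. If ZFC is consistent, then it does not decide whether this formula belongs to $L$.
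\end{corollary}

\begin{proof}
It is well known that CH holds iff $2^\omega$ has a linear order in which every element has countably many predecessors. This is a $\Sigma^2_1$ sentence $\Phi$, since pairs and countable sequences of elements of $2^\omega$ are coded by single elements. Take $\neg\vf_\Phi$.

The numbers and finite configurations chosen in our construction are subject only to first-order conditions over the real field. So they can be taken algebraic, and the conditions can be verified by Tarski's decision procedure. Hence the equivalence is a theorem of ZFC, and the second claim follows from the independence of CH.
\end{proof}

This result can be stated without modal logic. A \emph{colouring rule} is a finite set $C$ of colours together with a set of \emph{admissible} pairs $(c,D)$, where $c\in C$ and $D\subseteq C$. A map $f:\R^2\to C$ \emph{obeys} the rule, if for each point $x$, the colour $f(x)$ and the set of colours on the unit circle about $x$ form an admissible pair.

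\begin{corollary}
There is a colouring rule that is obeyed by some colouring of the plane iff CH holds.
\end{corollary}

\begin{proof}
Let $\vf$ be satisfiable in the unit distance graph of the plane iff CH holds, and let $d\geq 1$ be its modal depth. Put $\psi=\Di^{2d+1}\vf$. If $\vf$ is true at $0$, copy the valuation on $\cB(0,d)$ to the disjoint discs of radius $d$ centred at the points of $(2d+1)\mathbb Z^2$. Then $\psi$ is true everywhere. So CH holds iff $\psi$ is true everywhere under some valuation.

Let the colours be the truth assignments to the subformulas of $\psi$ that respect the Boolean connectives and make $\psi$ true. Let $(c,D)$ be admissible, if for each subformula $\Di\chi$, the colour $c$ makes $\Di\chi$ true iff some member of $D$ makes $\chi$ true. By induction on subformulas, the colourings that obey this rule correspond to the valuations that make $\psi$ true everywhere.
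\end{proof}

For comparison, by the de Bruijn--Erd\H os theorem \cite{dBE}, the existence of a proper colouring of the plane with a given finite number of colours depends only on finite subgraphs. So it is an arithmetical statement.

\section{Comparing modalities and dimensions}\label{sec:compare}

\subsection{Strict inequalities}

The modalities ``at distance less than $r$'' and ``at distance more than $r$'', the topological closure, and the universal diamond do not distinguish a set from its closure. For this reason, Theorem \ref{thm:main} fails for them.

\begin{proposition}\label{prop:upper}
In the language with all these modalities, for positive rational $r$, the logic of $\R^n$ is $\Pi^1_1$.
\end{proposition}

\begin{proof}
Fix a formula $\vf$. A \emph{type} is a truth assignment to its subformulas that respects the Boolean connectives. Suppose that we are given pairwise disjoint countable sets $D_\tau\subseteq\R^n$, one for each type. Let $D_\chi$ be the union of the $D_\tau$ such that $\tau$ makes $\chi$ true. A point $x$ \emph{admits} $\tau$, if $x$ is in the closure of $D_\tau$, and for each subformula $\nabla\chi$ with $\nabla$ a diamond, $\tau$ makes $\nabla\chi$ true iff $x\in\nabla D_\chi$. We claim that $\vf$ is satisfiable iff the sets $D_\tau$ can be chosen so that
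\begin{center}
$D_\vf\neq\varnothing$, \ every point of $D_\tau$ admits $\tau$, \ and every point of $\R^n$ admits some type.
\end{center}
Given a model, take a countable dense subset of the set of points of each type. Conversely, assign to each point a type that it admits, choosing $\tau$ on $D_\tau$, and read off a valuation. The set of points whose type makes $\chi$ true has the same closure as $D_\chi$. So by induction, it is the truth set of $\chi$.

The first two conditions are arithmetical in enumerations of the $D_\tau$. The set of points that admit no type is a finite union of differences $U\setminus V$. Here $U$ and $V$ are unions of families of rational open balls, and these families are arithmetical in the enumerations. By compactness, $U\subseteq V$ iff each closed rational ball contained in a ball of the first family is covered by finitely many balls of the second. So the third condition is arithmetical too, uniformly in $\vf$. Thus satisfiability is $\Sigma^1_1$.
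\end{proof}

\subsection{Different dimensions}

By \cite[Propositions 8 and 9]{Agnew}, $\Log_{=1}(\R)$ is incomparable with the other constant distance logics, and $\Log_{=1}(\R^n)\not\subseteq\Log_{=1}(\R^m)$ for $2\leq n<m$. The reverse non-inclusion was obtained there for $n=2$, and for large $m$ by means of chromatic numbers. Colourings by a suitable finite graph give it in general.

\begin{proposition}
The logics $\Log_{=1}(\R^n)$, $n\geq1$, are pairwise incomparable. The logic $\bigcap_{n\geq2}\Log_{=1}(\R^n)$ is $\Pi^2_1$-complete.
\end{proposition}

\begin{proof}
Let $n\geq2$. Partition $\cB(0,2)\subseteq\R^n$ into finitely many cells of diameter less than $\eps$. Call two cells, possibly equal, \emph{adjacent}, if a point of one is at distance $1$ from a point of the other. There are no $n+2$ points in $\R^n$ at pairwise distance $1$. So by compactness, for small $\eps$ there is no sequence of $n+2$ pairwise adjacent cells. Take a variable $q_C$ for each cell $C$, and put
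\[
\delta_n=\Box^2\Big(\bigvee_Cq_C\ \wedge\bigwedge_{C,C'\text{ not adjacent}}(q_C\to\neg\Di q_{C'})\Big).
\]
This formula is true at $0\in\R^n$ under $v(q_C)=C$. For $m>n$, each point of $\R^m$ is one of $n+2$ points at pairwise distance $1$, so $\delta_n$ is not satisfiable in $\R^m$. This proves the first claim. For the second, a formula $\vf$ is satisfiable in $\R^2$ iff $\vf\wedge\delta_2$ is satisfiable in some $\R^n$ with $n\geq2$, provided that the two conjuncts share no variables. Now apply Theorem \ref{thm:main}.
\end{proof}

\section{Concluding remarks}

For closed balls, the assumption $n\geq6$ was used only to prove items (c) and (d) of Proposition \ref{prop:basic}. The naming of points works for all $n\geq2$. We have not determined the least dimension in which $\Log_{\leq1}(\R^n)$ is $\Pi^2_1$-complete. For the nearness and farness logics, this paper gives only the upper bound of Proposition \ref{prop:upper}.

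Lemma \ref{lem:one} depends on the dimension being finite and on the completeness of the real field. So our argument does not apply to the constant distance logic of infinite-dimensional Hilbert space, or to those of the rational spaces $\mathbb Q^n$. It would be interesting to know which of these logics are recursively axiomatizable.

\end{document}
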